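# Risk-Sensitive Distributional Reinforcement Learning with General Function Approximation, without Covering the Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-free reinforcement learning with a static Lipschitz risk measure and a general class of return distributions. The regret bounds of Chen, Zhang, Wang and Huang (2024) for this problem grow with the log covering number of the policy class. Against the optimal policy, that term is at least linear in the number of states. We remove it. Under their distributional Bellman completeness assumption, we obtain regret $\widetilde{\mathcal O}(LH\sqrt{dK\log N})$ against all history-dependent policies. Here $L$ is the Lipschitz constant, $H$ the horizon, $K$ the number of episodes, $d$ an eluder dimension, and $N$ the covering number of the value class. The risk measure need not be concave or monotone, and rewards may be unknown and continuous. If completeness holds only for greedy policies, a second algorithm still has $\sqrt K$ regret and no policy term. If it holds only for an arbitrary policy class, we prove that the policy term cannot be removed.

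## 1 Introduction

Risk-sensitive reinforcement learning (RSRL) ranks policies by a functional of the law of their total reward. Chen et al. [1] gave a framework covering every functional that is Lipschitz in the supremum norm of the distribution function, called a Lipschitz risk measure (LRM). Their model-free results (Theorems 7.5 and 7.6 of [1]) use least squares regression (LSR) and maximum likelihood estimation (MLE), and both take the form
$$\operatorname{Regret}(K)=\widetilde{\mathcal O}\Big(L\,\mathrm{poly}(H)\sqrt{dK\,(\log N+\log N_\Pi)}\Big),$$
where $N_\Pi$ is a covering or bracketing number of the policy class.

The last term undoes the benefit of function approximation. For the class $\Pi^\dagger$ of all augmented Markov policies, which is the benchmark in the problem formulation of [1], we have $\log N_\Pi\ge|\mathcal S|\log|\mathcal A|$. The bound is therefore infinite on infinite state spaces. Appendix E.1 of [1] restricts the comparison to a small given class, because a general LRM admits no dynamic program. We show that this restriction is unnecessary.

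**Challenges.** (i) An optimal policy for an LRM may have to randomize, and it need not be greedy for any value function. (ii) It can be approximated by mixing policies that are greedy for expected utilities, but those utilities form an infinite-dimensional set. A union bound over that set loses the $\sqrt K$ rate.

**Technical Contribution.** (i) We show that $N^2$ utilities per initial action suffice when the value class contains all attainable return laws. Each utility is determined by a pair of elements of the class, so the list is known before any data arrive (Lemma B.1). (ii) Without that property, we choose the utilities by online learning. The online learner receives nearly unbiased off-policy estimates, each costing $\mathcal O(\log K)$ episodes on average (Lemma C.2).

Table 1 lists the results.

**(i)** Under the assumption of [1], Theorem 6.1 deletes $\log N_\Pi$ from both model-free bounds.

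**(ii)** Theorem 7.1 deletes it, with larger polynomial factors, whenever the policy class in the completeness assumption contains the greedy policies.

**(iii)** Theorem 8.1 shows that some condition on the policy class is needed.

| Result | Completeness for | Benchmark | Regret |
|---|---|---|---|
| Chen et al. [1] | $\Pi$ | best in $\Pi$ | $\widetilde{\mathcal O}(L\,\mathrm{poly}(H)\sqrt{dK\log(NN_\Pi)})$ |
| Theorem 6.1 | $\Pi^\dagger$ | all policies | $\widetilde{\mathcal O}(LH\sqrt{dK\log N})$ |
| Theorem 7.1 | greedy policies | all policies | $\widetilde{\mathcal O}(LH^3d\sqrt K\log N)$ |
| Theorem 8.1 | a particular $\Pi$ | best in $\Pi$ | $\ge K/2$ at $K=2^{H-4}$ |

*Table 1. $\widetilde{\mathcal O}$ hides logarithms of $H$, $K$, $|\mathcal A|$ and $1/\delta$.*

## 2 Related Works

**RSRL.** State augmentation for static risk goes back to Bäuerle and Ott [2]. Tabular regret bounds are known for spectral risks [3], and the leading term is nearly optimal for CVaR [4, 5]. After [1], the closest work is Wang et al. [6]. They obtain a model-free bound with no policy term for optimized certainty equivalents, where the utilities form a one-parameter family. Their bound assumes finitely many possible returns and grows with the square root of their number.

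**DisRL.** The online bounds for distributional RL with general function approximation in [7, 8] concern the expected return. Pires et al. [9] study which functionals augmented dynamic programming can optimize. Our version spaces follow GOLF [10] and [1]. Our potential lemma adapts the eluder and sensitivity arguments of [10, 11, 12].

**Convex RL and approachability.** Mixing policies that are optimal for linear objectives is standard in convex RL [13, 14, 15]. Lin et al. [16] treat concave utilities with linear approximation, and part of their analysis also covers a policy class. Our second algorithm combines Blackwell approachability through online learning [17], multilevel debiasing [18, 19], and replay of earlier policies [20]. Indexing tests by pairs of hypotheses is Yatracos's idea [21]. Our lower bound combines a variant of the MDP of Wang, Wang and Kakade [22] with Shamir's secret sharing [23].

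## 3 Notations

Throughout, $K\ge2$ and $\epsilon=1/K$. The symbols $\lesssim$ and $\asymp$ hide universal constants. For a signed measure $\nu$ on $\mathbb R$, write $\nu(u)=\int u\,d\nu$. A *half-line* is a set $(-\infty,x]$ or $(-\infty,x)$. Put
$$\|\nu\|_\infty=\sup_{B\text{ half-line}}|\nu(B)|,\qquad \|\nu\|_{\rm TV}=\sup_{B\text{ Borel}}|\nu(B)|.$$
The symbol $\|\cdot\|$ denotes either norm, fixed throughout. The set of *utilities* $\mathcal U$ is the convex hull of the functions $\pm\mathbf 1_B$ with $B$ a half-line. Thus $\sup_{u\in\mathcal U}\nu(u)=\|\nu\|_\infty\le\|\nu\|$.

For a law $\nu$, let $\Psi_\nu$ consist of the functions $\pm\mathbf 1_B$, where $B$ is an open or closed half-line ending at the $i/K$-quantile of $\nu$ for some $1\le i<K$. Then $|\Psi_\nu|\le4K$. Each open interval cut out by these quantiles has $\nu$-mass at most $\epsilon$. By monotonicity of distribution functions, every law $\mu$ satisfies
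$$\|\nu-\mu\|_\infty\le\max_{\psi\in\Psi_\nu}(\nu-\mu)(\psi)+\epsilon.\tag{1}$$

## 4 Problem Formulation

**Episodic Markov Decision Process.** The state space is standard Borel, there are $A<\infty$ actions, and every episode starts at $s_1$. At step $h\in[H]$, the reward $r_h\in[0,1]$ and the next state are drawn from an unknown kernel given $(s_h,a_h)$. Policies may be randomized and history-dependent. Let $\mu^\pi$ be the law of $\sum_hr_h$ under $\pi$.

A finite mixture $p$ of policies, sampled at the start of the episode, is itself such a policy, and $\mu^p=\mathbb E_{\pi\sim p}\mu^\pi$. Hence the set $\mathcal C_a$ of return laws attainable with first action $a$ is convex. Every attainable law is a mixture of members of the sets $\mathcal C_a$.

**Lipschitz Risk Measures.** An LRM is a functional with $|\rho(\mu)-\rho(\nu)|\le L\|\mu-\nu\|_\infty$. By McShane's extension theorem we may take it to be defined on all laws on $\mathbb R$.

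**RSRL with Static LRM.** Let $\operatorname{gap}(\pi)=\sup_{\pi'}\rho(\mu^{\pi'})-\rho(\mu^\pi)$, with the supremum over all policies. As in [1], $\operatorname{Regret}(K)$ is the sum of the gaps of the $K$ deployed policies.

## 5 Augmented MDPs and Distributional Bellman Equation

**Augmented MDPs.** Let $s_h^\dagger=(s_h,y_h)$, where $y_h=\sum_{i<h}r_i$ ranges over a known set containing all possible partial sums. Write $z_h=(s_h^\dagger,a_h)$ and $z^a=(s_1,0,a)$. Let $\omega_h^\pi$ be the law of $z_h$ under $\pi$, and let $\Pi^\dagger$ be the set of randomized policies that are Markov in $s_h^\dagger$.

**Distributional Bellman Equation.** The learner is given $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$. Each element of $\mathcal F_h$ is a kernel that maps $z_h$ to a predicted law of the *total* return. This is the reward-to-go of [1] shifted by $y_h$, which changes no distance. The class $\mathcal F_{H+1}$ has one element, the point mass at $y_{H+1}$. For $\pi\in\Pi^\dagger$ define
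$$(\mathcal T_h^\pi g)(z)=\mathbb E\big[g(s_{h+1}^\dagger,a_{h+1})\mid z_h=z\big],\qquad a_{h+1}\sim\pi_{h+1}(s_{h+1}^\dagger).$$

**Definition 5.1 (Completeness).** $\mathcal F$ is *$\Pi$-complete* if $\mathcal T_h^\pi g\in\mathcal F_h$ for all $h\in[H]$, $g\in\mathcal F_{h+1}$ and $\pi\in\Pi$.

Assumption 7.1 of [1] gives $\Pi^\dagger$-completeness.

**Definition 5.2 (Greedy policies).** For an action $a$, a utility $u$ and $f\in\mathcal F$, the policy $(a,u,f)$ plays $a$ first. At steps $h\ge2$ it plays $\arg\max_bf_h(s_h^\dagger,b)(u)$, with ties broken in a fixed order. These policies form the class $\Pi^{\rm g}\subset\Pi^\dagger$.

**Complexity measures.** Let $\bar{\mathcal F}_h\subset\mathcal F_h$ be an $\epsilon$-net of size at most $N$ for the metric $\sup_z\|f(z)-f'(z)\|$, and let $\bar{\mathcal F}=\prod_h\bar{\mathcal F}_h$. For $\pi\in\Pi^{\rm g}$ and $g\in\mathcal F$, the *residual* at step $h$ is
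$$e_h^{\pi,g}(z)=\|g_h(z)-\mathcal T_h^\pi g_{h+1}(z)\|\in[0,1].$$
Let $\mathcal D_h$ be either the family of all point masses or the family $\{\omega_h^\pi:\pi\in\Pi^{\rm g}\}$. Our theorems hold for both choices.

**Definition 5.3 (Bellman eluder dimension, after [10]).** Consider sequences $\omega_1,\dots,\omega_n\in\mathcal D_h$ for which there are $\alpha\ge K^{-1/2}$ and step-$h$ residuals $e_k$ with $\omega_k(e_k)>\alpha$ and $\sum_{i<k}\omega_i(e_k)^2\le\alpha^2$ for all $k$. Let $d\ge1$ bound their length for every $h$.

These quantities cover both settings of [1].

- *LSR.* Take $\|\cdot\|_\infty$ and point masses. Then $N$ is the covering number of the class of CDFs used in Appendix F of [1]. Attaching to each point a threshold at which its residual exceeds $\alpha$ shows that the eluder dimension $\max_h\dim_E(\mathcal F_h,K^{-1/2})$ of that class bounds the length in Definition 5.3.
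- *MLE.* Take $\|\cdot\|_{\rm TV}$ and occupancy measures. Then the bracketing number and the dimension $\mathrm{d_{BE}}$ of [1] are valid values of $N$ and $d$.

## 6 Model-Free Algorithm `RS-DisRL-Pair`

### 6.1 Estimation by Pairwise LSR

For $f,f'\in\bar{\mathcal F}_h$, choose measurably a set $B_{f,f'}(z)$ that attains $\|f(z)-f'(z)\|$. It is a half-line or a Hahn set, according to the norm.

Fix a greedy policy $\pi$, a target $g\in\bar{\mathcal F}_{h+1}$, and observed step-$h$ transitions $(z_i,s_i')$, where $s_i'$ is the next augmented state. Put $Y_i=g(s_i',\pi_{h+1}(s_i'))$ and $B_i=B_{f,f'}(z_i)$, and define
$$\operatorname{Loss}(f,f')=\sum_i\big(f(z_i)(B_i)-Y_i(B_i)\big)^2-\big(f'(z_i)(B_i)-Y_i(B_i)\big)^2,$$
$$\operatorname{sc}_h(f;\pi,g)=\max_{f'\in\bar{\mathcal F}_h}\operatorname{Loss}(f,f')\ge0.$$
For a whole sequence $g\in\bar{\mathcal F}$, let $\operatorname{Sc}(\pi,g)=\max_h\operatorname{sc}_h(g_h;\pi,g_{h+1})$.

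### 6.2 Planning with Pair Utilities

Let $\eta=(K\log4K)^{-1/2}$. For two laws $\nu,\nu'$ define
$$u_{\nu,\nu'}=\frac{\sum_{\psi\in\Psi_\nu}e^{(\nu-\nu')(\psi)/\eta}\,\psi}{\sum_{\psi\in\Psi_\nu}e^{(\nu-\nu')(\psi)/\eta}},\qquad \mathcal U_a=\{u_{f(z^a),f'(z^a)}:f,f'\in\bar{\mathcal F}_1\}.$$
A *candidate* is a triple $\pi=(a,u,f)$ with $u\in\mathcal U_a$ and $f\in\bar{\mathcal F}$. Its *prediction* is $f_1(z^a)$.

> **Algorithm 1: `RS-DisRL-Pair`.** Set $\beta=\log(8HAN^5/\delta)$. For $k=1,\dots,K$:
>
> 1. *Confidence set construction.* Keep the candidates $\pi=(a,u,f)$ with $\operatorname{Sc}(\pi,f)\le2\beta$ on the first $k-1$ episodes.
> 2. *Optimistic planning.* Choose a mixture $p_k$ of kept candidates that maximizes $\rho(\mathbb E_{p_k}f_1(z^a))$.
> 3. *Data collection.* Deploy $p_k$.

The maximum exists by continuity on a simplex. In both of our algorithms, an empty choice set is replaced by an arbitrary choice.

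**Theoretical Guarantees.**

**Theorem 6.1.** *Let $\mathcal F$ be $\Pi^\dagger$-complete. For every LRM and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\operatorname{Regret}(K)\lesssim LH\sqrt{dK\log(2HAN/\delta)}\,\log K .$$

The proof is in Appendix B. Since $N_{\Pi^\dagger}\ge A$, the bound is never worse than either model-free bound of [1] for $\Pi^\dagger$, up to logarithms.

To see that it can be finite when theirs is infinite, let $\phi(s,a)$ be known probability vectors in $\mathbb R^D$ on an infinite state space. Let the transitions be $\sum_i\phi_iP_{h,i}$. Let only the last step pay, with law $\sum_i\phi_i\nu_i$, where the $\nu_i$ come from a finite family $\mathcal Q$ of continuous laws. The kernels $\sum_{i,j}\phi_iG_{ij}\nu_j'$, with $G$ a stochastic matrix and $\nu_j'\in\mathcal Q$, form a $\Pi^\dagger$-complete class. It has $\log N=\widetilde{\mathcal O}(D^2+D\log|\mathcal Q|)$. The linear eluder bound [11], applied to a witnessing set for each residual, gives $d=\widetilde{\mathcal O}(D)$.

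## 7 Model-Free Algorithm `RS-DisRL-Track`

We now assume only $\Pi^{\rm g}$-completeness, which can allow an exponentially smaller $\log N$. For example, let $H=2$, and let the first step lead to a fixed state where action $a\in[A]$ pays $a/A$. Greedy completeness holds with $N=A$. Completeness for $\Pi^\dagger$ requires all laws on these $A$ points, so $N\ge2^{A-1}$ once $K>4A$.

Let $\beta=C_0\log(N^HAHK/\delta)$, $R=\lceil\beta\rceil$ and $\Gamma=\sqrt{\beta\log^3K}$. Here $C_0$, and $C_1$ below, are large universal constants.

**Replay.** The algorithm works in stages. At the start of stage $j\ge1$ it holds mixtures $p_0,\dots,p_{j-1}$ of greedy policies, with integer weights $n_0,\dots,n_{j-1}$ of sum $n$. Initially $p_0$ is arbitrary and $n_0=1$. A *replay episode* draws $i$ with probability $n_i/n$ and deploys $p_i$. All episodes are replay episodes, so they are i.i.d. within a stage.

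**Evaluation.** Take a batch of episodes and a greedy policy $\pi$ with first action $a$. Let $\hat g$ minimize $\operatorname{Sc}(\pi,\cdot)$ over $\bar{\mathcal F}$, and set
$$\hat\mu(\pi)=\hat g_1(z^a),\qquad \widehat W(\pi)=\frac1{\sqrt n}+\max_{g,g'\in\bar{\mathcal F}}\frac{\|g_1(z^a)-g_1'(z^a)\|_\infty}{\sqrt{\beta+\operatorname{Sc}(\pi,g)+\operatorname{Sc}(\pi,g')}}.$$

**Tracking.** We use Corollary 1 of Orabona and Pál [24] with the entropy regularizer. For a finite set $\Psi$, it gives a deterministic rule that chooses a probability vector $w_t$ from the earlier gain vectors $x_1,\dots,x_{t-1}\in\mathbb R^\Psi$. For every real gain sequence,
$$\max_\psi\sum_tx_t(\psi)\le\sum_t\langle w_t,x_t\rangle+13.3\Big(\log|\Psi|\sum_t\max_\psi x_t(\psi)^2\Big)^{1/2}.\tag{2}$$

Let $T=2^\Lambda$ satisfy $T\le n<2T$. A *run* consists of $T$ independent blocks. Block $t$ has $2^{\ell_t}$ replay episodes, where $\Pr(\ell_t=l)=2^{-l}$ for $1\le l\le\Lambda$ and $\ell_t=0$ otherwise.

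A *plan* is a pair $(a,f)$ with $f\in\bar{\mathcal F}$. Its prediction is $\nu=f_1(z^a)$. To apply a run to a plan, do the following for $t=1,\dots,T$.

1. Obtain $w_t$ from rule (2) on $\Psi_\nu$. Put $u_t=\sum_\psi w_t(\psi)\psi$ and $\pi_t=(a,u_t,f)$.
2. Let $\hat\mu_l$ be the estimate $\hat\mu(\pi_t)$ from the first $2^l$ episodes of block $t$. Put
$$v_t=\hat\mu_0+\mathbf 1\{\ell_t\ge1\}\,2^{\ell_t}(\hat\mu_{\ell_t}-\hat\mu_{\ell_t-1}).$$
3. Give the rule the gains $x_t(\psi)=(\nu-v_t)(\psi)$.

The output is the *proposal* $(\nu,q)$, where $q$ is uniform on $\pi_1,\dots,\pi_T$. The policies $\pi_t$ are only evaluated here, and all plans share the same blocks.

> **Algorithm 2: `RS-DisRL-Track`.** For $j=1,2,\dots$, until $K$ episodes have been played:
>
> 1. *Data collection.* Collect $R$ independent runs and apply each to every plan.
> 2. *Confidence set construction.* Compute $\hat\mu$ and $\widehat W$ from $n$ further replay episodes. Keep the proposals with $\|\nu-\mathbb E_q\hat\mu\|_\infty\le C_1\Gamma(\mathbb E_q\widehat W^2)^{1/2}$.
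> 3. *Optimistic planning.* Choose convex weights $\theta$ on the kept proposals $(\nu_i,q_i)$ that maximize $\rho(\sum_i\theta_i\nu_i)$. Set $p_j=\sum_i\theta_iq_i$ and $n_j=\lceil1/\mathbb E_{p_j}\widehat W^2\rceil$.

**Theoretical Guarantees.**

**Theorem 7.1.** *Let $\mathcal F$ be $\Pi^{\rm g}$-complete. For every LRM and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\operatorname{Regret}(K)\lesssim LH^2d\sqrt K\,\log(N^HAHK/\delta)\,\log^4K .$$

The proof is in Appendix C. The class need not contain the return law of an optimal policy.

## 8 Lower Bound for Arbitrary Policy Classes

**Theorem 8.1.** *Let $H$ be sufficiently large, $K=2^{H-4}$ and $\rho(\mu)=\mu((1/2,\infty))$, so that $L=1$. There are a class $\mathcal F$, a policy class $\Pi$, and a family of MDPs with known rewards such that:*

1. *in every MDP of the family, $\mathcal F$ is $\Pi$-complete and $\Pi$ contains an optimal policy;*
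2. *$\log A\lesssim H$, $\log N\lesssim H$ and $\max_h\dim_E(\mathcal F_h,K^{-1/2})\lesssim H^2$;*
3. *every algorithm, even one that deploys policies outside $\Pi$, has expected regret at least $K/2$ on some MDP of the family.*

The proof is in Appendix D. Thus no bound $\mathrm{poly}(H,\dim_E,\log N,\log A,\log K)\sqrt K$ holds under completeness for an arbitrary class.

## 9 Conclusion

Model-free RSRL with a static LRM admits $\sqrt K$ regret against all policies, with no policy covering number, as soon as the value class is complete for its greedy policies. Under completeness for all policies, removing the policy term costs only logarithms.

Like the general algorithms of [1], ours are not computationally efficient. We do not claim that the dependence on $H$ is optimal, and we do not know whether the rate of Theorem 6.1 is attainable under the assumption of Theorem 7.1. The lower bound uses exponentially many actions.

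## Appendix A. Auxiliary Lemmas

This appendix assumes only $\Pi^{\rm g}$-completeness.

Let $X_i\in[0,1]$ be adapted, with conditional means $\bar X_i$. Each of the following holds for all $m$ simultaneously with probability at least $1-e^{-\beta}$:
$$\sum_{i\le m}X_i\le2\sum_{i\le m}\bar X_i+\beta,\qquad \sum_{i\le m}\bar X_i\le2\sum_{i\le m}X_i+2\beta.\tag{3}$$
Both follow from Ville's inequality, using $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

Let $\pi$ be greedy with first action $a$, and let $g\in\mathcal F$. Telescoping gives $g_1(z^a)-\mu^\pi=\sum_h\mathbb E^\pi[g_h(z_h)-\mathcal T_h^\pi g_{h+1}(z_h)]$. Hence
$$\|g_1(z^a)-\mu^\pi\|\le\sum_h\omega_h^\pi(e_h^{\pi,g}).\tag{4}$$

Call $f\in\bar{\mathcal F}$ *$u$-faithful* if $e_h^{(a,u,f),f}\le\epsilon$ everywhere for all $h$. This property does not depend on $a$. The greedy rule at step $h+1$ depends only on $(u,f_{h+1})$. So a $u$-faithful $f$ exists for every $u$: go backward from $h=H$, rounding each backup to the net.

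**Lemma A.1 (Greedy policies).** *Let $f$ be $u$-faithful and $\nu=f_1(z^a)$. Then:*

1. *$\|\nu-\mu^{(a,u,f)}\|\le H\epsilon$;*
2. *$\mu(u)\le\nu(u)+H\epsilon$ for all $\mu\in\mathcal C_a$;*
3. *$\mu^{(a,u',f)}(u')\ge\nu(u')-H\epsilon$ for all $u'\in\mathcal U$.*

*Proof.* Part 1 is (4). Write $\pi=(a,u,f)$. Under any policy, given the history up to $z_h$, the mean of $f_{h+1}(z_{h+1})(u)$ is at most
$$\mathcal T_h^\pi f_{h+1}(z_h)(u)\le f_h(z_h)(u)+\epsilon,$$
because $\pi_{h+1}$ maximizes this quantity. Summing over $h$ gives part 2.

The policy $(a,u',f)$ maximizes $f_{h+1}(z_{h+1})(u')$. Under it, the conditional mean of that quantity is therefore at least
$$\mathcal T_h^\pi f_{h+1}(z_h)(u')\ge f_h(z_h)(u')-\epsilon.$$
Summing gives part 3. ∎

**Lemma A.2 (Concentration).** *Fix $h$, a greedy rule $\pi_{h+1}$, $g\in\bar{\mathcal F}_{h+1}$ and $\beta\ge1$. Let $f^\circ=\mathcal T_h^\pi g$ and $e_f(z)=\|f(z)-f^\circ(z)\|$. For adaptively collected transitions, let $\omega_i$ be the conditional law of $z_i$ at the start of episode $i$. Put $X(f)=\sum_{i\le m}e_f(z_i)^2$ and $\bar X(f)=\sum_{i\le m}\omega_i(e_f^2)$. With probability at least $1-4N^2e^{-\beta}$, for all $m\le K$ and $f\in\bar{\mathcal F}_h$,*
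$$\operatorname{sc}_h(f)\le2X(f)+\beta,\qquad X(f)\le4\operatorname{sc}_h(f)+14\beta,$$
$$X(f)\le2\bar X(f)+\beta,\qquad \bar X(f)\le2X(f)+2\beta.$$

*Proof.* The second line is (3), with a union bound over $f$.

For the first line, fix $f,f'$. Let $b_i,b_i',b_i^\circ$ be the masses that $f(z_i),f'(z_i),f^\circ(z_i)$ give to $B_i$. Put $D_i=b_i-b_i'$, $S=\sum_iD_i^2$ and $\xi_i=Y_i(B_i)-b_i^\circ$. Then $|D_i|=\|f(z_i)-f'(z_i)\|$ and
$$\operatorname{Loss}(f,f')=\sum_iD_i(b_i+b_i'-2b_i^\circ)-2\sum_i\xi_iD_i .$$
Given the history up to $z_i$, the variable $\xi_i$ is centered and lies in an interval of length one. Hoeffding's lemma and Ville's inequality give $|2\sum_i\xi_iD_i|\le S/2+\beta$ for all $m$ and all pairs, except with probability $2N^2e^{-\beta}$.

Since $b_i+b_i'-2b_i^\circ=-D_i+2(b_i-b_i^\circ)$,
$$\operatorname{Loss}(f,f')\le-S/2+2\sum_i|D_i|e_f(z_i)+\beta\le2X(f)+\beta.$$
Now take $f'$ within $\epsilon$ of $f^\circ\in\mathcal F_h$. Since $b_i+b_i'-2b_i^\circ=D_i+2(b_i'-b_i^\circ)$, we get $\operatorname{sc}_h(f)\ge S/2-2-\beta$. Therefore $X(f)\le2S+2m\epsilon^2\le4\operatorname{sc}_h(f)+14\beta$. ∎

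**Lemma A.3 (Elliptical potential).** *For $m\le2K$, measures $\omega_1,\dots,\omega_m\in\mathcal D_h$ and step-$h$ residuals $e_1,\dots,e_m$,*
$$\sum_{k\le m}\frac{\omega_k(e_k)^2}{1+\sum_{i<k}\omega_i(e_k)^2}\lesssim d\log^2K.$$

*Proof.* Indices with $\omega_k(e_k)\le K^{-1/2}$ contribute at most $2$. Split the others into $\mathcal O(\log K)$ groups of the form $\alpha<\omega_k(e_k)\le2\alpha$, with $K^{-1/2}\le\alpha\le1$.

Process one group in increasing order of $k$. Put $k$ in the first bucket $b=1,2,\dots$ whose current members $i$ satisfy $\sum_i\omega_i(e_k)^2\le\alpha^2$. By Definition 5.3, each bucket receives at most $d$ indices. An index in bucket $b$ has denominator at least $1+(b-1)\alpha^2\ge b\alpha^2$, so its term is at most $4/b$. The group contributes at most $4d(1+\log2K)$. ∎

## Appendix B. Proof of Theorem 6.1

**Lemma B.1 (Pair utilities suffice).** *Let $\mathcal F$ be $\Pi^\dagger$-complete, and put $\Delta=3(H+1)\epsilon+2\sqrt{\log(4K)/K}$. Every attainable return law is within $\Delta$, in $\|\cdot\|_\infty$, of a mixture of predictions of candidates $(a,u,f)$ in which $f$ is $u$-faithful.*

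*Proof.* It suffices to treat $\mu\in\mathcal C_a$.

Given any policy, replace its rule at each step by the conditional law of $a_h$ given $s_h^\dagger$. The result lies in $\Pi^\dagger$, and by induction it has the same law of each $z_h$ and of the return. Iterating completeness gives $\mathcal C_a\subset\{f(z^a):f\in\mathcal F_1\}$. So every member of $\mathcal C_a$ is within $\epsilon$ of the set $\mathcal N=\{f(z^a):f\in\bar{\mathcal F}_1\}$.

Choose $\nu\in\mathcal N$ within $\epsilon$ of $\mu$. For each $u\in\mathcal U_a$ fix a $u$-faithful $f^u$, and let $\mu_u=\mu^{(a,u,f^u)}$. Let $\tilde\mu$ minimize
$$\Phi(\mu')=\eta\log\sum_{\psi\in\Psi_\nu}e^{(\nu-\mu')(\psi)/\eta}$$
over the polytope $\operatorname{conv}\{\mu_u:u\in\mathcal U_a\}$. Put $\tilde u=u_{\nu,\tilde\mu}$. First-order optimality gives
$$(\mu_u-\tilde\mu)(\tilde u)\le0\qquad\text{for all }u\in\mathcal U_a.\tag{5}$$

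Because $\mathcal C_a$ is convex, $\tilde\mu$ is itself attainable. It is therefore within $\epsilon$ of some $\nu'\in\mathcal N$, and the utility $u=u_{\nu,\nu'}$ already belongs to $\mathcal U_a$.

The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Indeed, at weights $w$, its derivative in direction $x$ has $\ell_1$ norm $\sum_iw_i|x_i-\langle w,x\rangle|\le(\sum_iw_ix_i^2)^{1/2}$. Hence the weights defining $u$ and $\tilde u$ differ by at most $\epsilon/\eta$ in $\ell_1$. By (5) and parts 1 and 2 of Lemma A.1,
$$(\mu-\tilde\mu)(\tilde u)\le(\mu-\mu_u)(\tilde u)\le(\mu-\mu_u)(u)+\epsilon/\eta\le2H\epsilon+\epsilon/\eta.$$

The value $\Phi(\tilde\mu)$ equals $(\nu-\tilde\mu)(\tilde u)$ plus $\eta$ times the entropy of the weights. Thus
$$\max_{\psi\in\Psi_\nu}(\nu-\tilde\mu)(\psi)\le\Phi(\tilde\mu)\le\epsilon+2H\epsilon+\epsilon/\eta+\eta\log4K.$$
By (1) and the choice of $\eta$, we get $\|\mu-\tilde\mu\|_\infty\le\Delta-H\epsilon$. Replacing each $\mu_u$ by its prediction costs at most $H\epsilon$ more. ∎

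*Proof of Theorem 6.1.* Apply Lemma A.2 to every $h$, every $u\in\bigcup_a\mathcal U_a$ and every $f_{h+1}\in\bar{\mathcal F}_{h+1}$, with the rule that is greedy for $(u,f_{h+1})$. There are at most $HAN^3$ choices, so all conclusions hold with probability at least $1-\delta/2$. We work on this event. Let $\pi^k=(a^k,u^k,f^k)$ be the candidate drawn from $p_k$, and count this draw as known at the start of episode $k$.

A faithful candidate has $X(f_h)\le K\epsilon^2\le1/2$ at every step, so it is always kept. Lemma B.1, optimistic planning and (4) then give
$$\operatorname{gap}(p_k)\le L\Delta+L\,\mathbb E_{\pi=(a,u,f)\sim p_k}\sum_h\omega_h^\pi(e_h^{\pi,f}).\tag{6}$$

Write $e_{k,h}=e_h^{\pi^k,f^k}$. According to the choice of $\mathcal D_h$, let $\omega_{k,h}$ be the point mass at the visited $z_{k,h}$ or the measure $\omega_h^{\pi^k}$. Since $\pi^k$ was kept, Lemma A.2 gives $X(f_h^k)\le22\beta$ and $\bar X(f_h^k)\le46\beta$. In both cases, by Jensen's inequality, $\sum_{i<k}\omega_{i,h}(e_{k,h})^2\le46\beta$. Cauchy–Schwarz and Lemma A.3 yield
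$$\sum_k\omega_{k,h}(e_{k,h})\lesssim\sqrt{dK\beta}\,\log K.$$

Given the first $k-1$ episodes, the variable $\sum_h\omega_{k,h}(e_{k,h})\in[0,H]$ has conditional mean equal to the expectation in (6). By Azuma's inequality, with probability at least $1-\delta/2$, passing to conditional means adds at most $H\sqrt{K\log(2/\delta)}$ to the total. Finally, $K\Delta\lesssim H\sqrt K\log K$. Summing (6) proves the theorem. ∎

## Appendix C. Proof of Theorem 7.1

Every gap is at most $L$, so we may assume $K\ge H^2$.

### C.1 Analysis of One Stage

A stage with $n>K$ cannot be completed. Fix a stage with $n\le K$, condition on the earlier stages, and analyze it as if it ran to completion. Note that $H\epsilon\le n^{-1/2}$.

Let $\lambda_h$ be the law of $z_h$ in a replay episode, and put $\mathcal E(\pi,g)=\max_h\lambda_h((e_h^{\pi,g})^2)$. Define $W(\pi)$ as $\widehat W(\pi)$ with $n\mathcal E$ in place of $\operatorname{Sc}$. Both $W$ and $\widehat W$ take values in $[n^{-1/2},2]$.

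**Lemma C.1 (Evaluation).** *Fix a greedy policy $\pi$ and an independent batch of $m\le n$ replay episodes. With probability at least $1-4HN^3e^{-\beta}$,*
$$\|\hat\mu(\pi)-\mu^\pi\|_\infty\lesssim\sqrt{\beta n/m}\;W(\pi),$$
*and, if $m=n$, also $\widehat W(\pi)\asymp W(\pi)$. Moreover, $\mathbb E\|\hat\mu(\pi)-\mu^\pi\|_\infty^2\lesssim\beta(n/m)W(\pi)^2$.*

*Proof.* Apply Lemma A.2 to every $h$ and $g_{h+1}$. It gives $\beta+\operatorname{Sc}(\pi,g)\asymp\beta+m\mathcal E(\pi,g)$ for all $g\in\bar{\mathcal F}$. This proves the claim about $\widehat W$.

Rounding the backups under $\pi$ produces $g^*\in\bar{\mathcal F}$ with all residuals at most $\epsilon$. Since $\hat g$ minimizes the score, $m\mathcal E(\pi,\hat g)\lesssim\beta$. By the definition of $W$,
$$\|\hat g_1(z^a)-g_1^*(z^a)\|_\infty\lesssim\sqrt{\beta n/m}\;W(\pi).$$
By (4), $\|g_1^*(z^a)-\mu^\pi\|_\infty\le H\epsilon\le W(\pi)$. For the second moment, the error is at most $1$ on the failure event, whose probability is at most $1/K\le W(\pi)^2$. ∎

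Call a plan $(a,f)$ *faithful* if $f$ is $u$-faithful for some $u\in\mathcal U$.

**Lemma C.2 (Tracking).** *One run applied to a faithful plan returns, with probability at least $1/2$, a proposal with*
$$\|\nu-\mu^q\|_\infty\lesssim\Gamma(\mathbb E_qW^2)^{1/2}.$$

*Proof.* Let $\mathbb E_t$ condition on the blocks before $t$, which determine $\pi_t$. Write $\mu_t=\mu^{\pi_t}$, $W_t=W(\pi_t)$ and $\xi_t=v_t-\mathbb E_tv_t$.

The levels telescope in expectation, so $\mathbb E_tv_t$ is the mean of the estimator computed from $T$ episodes. Lemma C.1 gives
$$b_t:=\|\mathbb E_tv_t-\mu_t\|_\infty\lesssim\sqrt\beta\,W_t,$$
$$\mathbb E_t\|\nu-v_t\|_\infty^2\le2+2\sum_{l=1}^\Lambda2^l\,\mathbb E_t\|\hat\mu_l-\hat\mu_{l-1}\|_\infty^2\lesssim V_t:=\beta TW_t^2\log K.$$
In the sum, the $l$-th expectation is for a block of size $2^l$. We used $n<2T$ and $TW_t^2\ge1/2$. It follows that $\mathbb E_t\|\xi_t\|_\infty^2\lesssim V_t$ too.

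By part 3 of Lemma A.1, $(\nu-\mu_t)(u_t)\le H\epsilon$. Therefore
$$(\nu-v_t)(u_t)\le H\epsilon+b_t-\xi_t(u_t).$$
For the analysis only, feed a second copy of rule (2) the gains $\xi_t(\psi)$, and let $u_t'$ be the predictable utilities it produces. Decompose
$$\nu-\mu_t=(\nu-v_t)+\xi_t+(\mathbb E_tv_t-\mu_t),$$
and apply (2) to the first two terms. This gives
$$\max_{\psi\in\Psi_\nu}\sum_t(\nu-\mu_t)(\psi)\le TH\epsilon+2\sum_tb_t+M+\mathcal O\big(\sqrt{Q\log K}\big),\tag{7}$$
where
$$M=\sum_t\xi_t(u_t'-u_t),\qquad Q=\sum_t\big(\|\nu-v_t\|_\infty^2+\|\xi_t\|_\infty^2\big).$$

Let $V=\sum_tV_t$. For a fixed $\tau>0$, retain in $M$ and $Q$ only the terms with $V_1+\dots+V_t\le\tau$. This truncation is predictable, and the terms of $M$ are martingale differences. So the truncated sums satisfy $\mathbb E[M^2+Q]\lesssim\tau$. By Markov's inequality,
$$\Pr(V\le\tau,\ M^2+Q>x\tau)\lesssim1/x.$$
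The variable $V$ lies between $\frac12\beta T\log K$ and $4\beta T^2\log K$, a range covered by $\mathcal O(\log K)$ dyadic values of $\tau$. Take $x$ to be a large multiple of $\log K$ and sum over these values. With probability at least $1/2$,
$$M^2+Q\lesssim V\log K=\beta T^2\log^2K\;\mathbb E_qW^2.$$
Divide (7) by $T$, and use (1) and $H\epsilon\le W_t$. ∎

**Lemma C.3 (Optimism).** *With probability at least $1-\delta/2$, every completed stage $j$ satisfies*
$$n_j\,\mathbb E_{p_j}W^2\asymp1,\qquad \operatorname{gap}(p_j)\lesssim L\Gamma/\sqrt{n_j},$$
*where $W$ is the width of that stage. In all cases $n_j\le n$.*

*Proof.* There are at most $AN^H$ plans. Except with probability $AN^H2^{-R}$, every faithful plan has a proposal satisfying Lemma C.2.

The proposals involve at most $AN^HRK$ policies, and these are independent of the batch in step 2. So Lemma C.1 applies to all of them by a union bound. There are at most $K$ stages. For large $C_0$, the total failure probability is at most $\delta/2$.

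On the remaining event, every proposal satisfies $\|\mathbb E_q\hat\mu-\mu^q\|_\infty\lesssim\sqrt\beta\,\mathbb E_qW$, and $\widehat W\asymp W$ on its support. For large $C_1$, each faithful plan therefore has a kept proposal. Also, every kept proposal satisfies
$$\|\nu-\mu^q\|_\infty\lesssim\Gamma(\mathbb E_qW^2)^{1/2}.\tag{8}$$

Let $\nu_1,\dots,\nu_r$ be the predictions of the faithful plans, and let $\mu$ be attainable. By part 2 of Lemma A.1, the convex set $\{((\mu-\nu_i)(u))_{i\le r}:u\in\mathcal U\}$ misses the orthant $(H\epsilon,\infty)^r$. A separating hyperplane gives convex weights $\theta$ with $\|\mu-\sum_i\theta_i\nu_i\|_\infty\le H\epsilon$. Optimistic planning, (8) and Jensen's inequality now give
$$\operatorname{gap}(p_j)\lesssim LH\epsilon+L\Gamma(\mathbb E_{p_j}W^2)^{1/2}\lesssim L\Gamma(\mathbb E_{p_j}W^2)^{1/2}.$$
The statements about $n_j$ follow from $\widehat W\asymp W$ and $1/n\le\widehat W^2\le4$. ∎

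### C.2 Number of Stages

**Lemma C.4.** *On the event of Lemma C.3, the number $J$ of completed stages satisfies $J\lesssim H^2d\log^2K$.*

*Proof.* Fix the realized $(p_j,n_j)_{j\le J}$. The weights sum to at most $2K$, because $n_J\le n\le K$ in the last completed stage. Below, $e$ ranges over the finitely many residuals $e_h^{\pi,g}$ with $g\in\bar{\mathcal F}$ and $\pi$ in the support of some $p_j$.

Each $p_j$ induces a distribution $P_{j,h}$ on $\mathcal D_h$: draw $\pi\sim p_j$, then return $\omega_h^\pi$ or the point mass at a sample from it, according to the choice of $\mathcal D_h$. Define
$$\Sigma_{j,h}(e)=\beta+\sum_{i<j}n_i\,\mathbb E_{\omega\sim P_{i,h}}\omega(e)^2,\qquad x_{j,h}=n_j\,\mathbb E_{\omega\sim P_{j,h}}\max_e\frac{\omega(e)^2}{\Sigma_{j,h}(e)}.$$
Note that $\Sigma_{j+1,h}(e)\le(1+x_{j,h})\Sigma_{j,h}(e)$.

In stage $j$, Jensen's inequality gives $\Sigma_{j,h}(e)\le\beta+n\lambda_h(e^2)$. With (4), every $\pi$ in the support of $p_j$ satisfies
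$$W(\pi)\le n^{-1/2}+2\sum_h\max_e\frac{\omega_h^\pi(e)}{\sqrt{\Sigma_{j,h}(e)}}.$$
Square this, average over $p_j$, and use Lemma C.3. We get $1\lesssim n_j/n+H\sum_hx_{j,h}$. So each stage either multiplies the total weight by a constant greater than one, which happens $\mathcal O(\log K)$ times, or has $\sum_hx_{j,h}/(1+x_{j,h})\gtrsim1/H$. It remains to prove, for each $h$,
$$\sum_j\frac{x_{j,h}}{1+x_{j,h}}\lesssim d\log^2K.\tag{9}$$

Draw an auxiliary independent sequence $\omega_1,\omega_2,\dots$, consisting of $n_0$ samples from $P_{0,h}$, then $n_1$ from $P_{1,h}$, and so on. Each $e$ is uniformly within $\epsilon$ of one of the $N^2$ functions $\|f(\cdot)-f'(\cdot)\|$ with $f,f'\in\bar{\mathcal F}_h$. Apply (3) to these functions. With probability at least $1-N^2e^{-\beta}\ge1-1/K$, for every $e$ and every index $k$ in group $j$,
$$1+\sum_{i<k}\omega_i(e)^2\lesssim\Sigma_{j+1,h}(e)\le(1+x_{j,h})\Sigma_{j,h}(e).$$
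On this event Lemma A.3 gives
$$\sum_j\frac1{1+x_{j,h}}\sum_{k\in\text{group }j}\max_e\frac{\omega_k(e)^2}{\Sigma_{j,h}(e)}\lesssim d\log^2K.$$
The left side never exceeds $2K$, and its expectation is the left side of (9). This proves (9). ∎

### C.3 Summing the Regret

Let $K_j$ be the number of episodes played in stage $j\le J+1$. We have $\mathbb E2^{\ell_t}\le\Lambda+1$. Apply (3) to the $RT$ variables $2^{\ell_t}/T$ of each stage. With probability at least $1-\delta/4$, every stage has $K_j\lesssim n\beta\log K$, where $n\le2K$ is its initial total weight.

The gap bound in Lemma C.3 holds trivially for $p_0$. By Cauchy–Schwarz, the conditional expected gap of an episode in stage $j$ is
$$\sum_{i<j}\frac{n_i}n\operatorname{gap}(p_i)\lesssim\frac{L\Gamma}n\sum_{i<j}\sqrt{n_i}\le L\Gamma\sqrt{\frac{J+1}n}.$$
These expected gaps therefore sum to at most a constant times
$$L\Gamma\sum_{j\le J+1}\sqrt{(J+1)K_j\beta\log K}\le L\Gamma(J+1)\sqrt{K\beta\log K}\lesssim LH^2d\,\beta\sqrt K\log^4K.$$
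By Azuma's inequality, with probability at least $1-\delta/4$, the regret exceeds this sum by at most $L\sqrt{K\log(4/\delta)}$. This proves Theorem 7.1. ∎

## Appendix D. Proof of Theorem 8.1

**Construction.** Let $m=4HK$, $p=\lceil16\log m\rceil$ and $\alpha=1/(8K)$. Two random words in $\{1,2,3,4\}^p$ agree in more than half their positions with probability at most $e^{-p/8}$. So there are $m$ words with all pairwise agreements at most one half. Their normalized one-hot encodings are unit vectors $v_1,\dots,v_m\in\mathbb R^{4p}$ with $0\le\langle v_i,v_j\rangle\le1/2$ for $i\ne j$.

Fix a prime $q>8HK^2$ and regard $[m]$ as a subset of $\mathbb F_q$. The actions are $[m]\cup\{\bot\}$, and we put $v_\bot=0$. The states are $s_1$, *win*, *dead*, and the triples $(i,b,w)\in[m]\times\{0,1\}\times\mathbb F_q^2$. We call $b$ the flag and $w$ the tag. For $j\in[m]$ define
$$\chi(s_1,j)=1,\qquad \chi((i,b,w),j)=\langle v_i,v_j\rangle\,\mathbf 1\{b=1\text{ or }i\ne j\}.$$
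Let $\chi=0$ in all other cases.

There is one MDP for each polynomial $P$ over $\mathbb F_q$ of degree at most $HK$ with $i^*:=P(0)\in[m]$.

- At steps $h\le H-2$, the pair $(s,j)$ moves with probability $\chi(s,j)$ to $(j,\mathbf 1\{j=i^*\},(t,P(t)))$, where $t$ is a fresh uniform nonzero field element.
- At step $H-1$, it moves to *win* with probability $\chi(s,j)\langle v_j,v_{i^*}\rangle$.
- All other transitions lead to *dead*. The only nonzero reward is $1$, paid in *win* at step $H$.

The policy $\pi_P$ plays $P(0)$ at $s_1$ and at every triple whose tag lies on the graph of $P$. Elsewhere it plays $\bot$. Let $\Pi$ consist of all the $\pi_P$. In the MDP of $P$, the policy $\pi_P$ wins surely and is optimal.

Here $y_h=0$ for $h\le H$, and all laws are Bernoulli. We identify a kernel with its success probability $Q$. Let $\mathcal F_H=\{\mathbf 1\{s=\textit{win}\}\}$. For $h<H$, let $\mathcal F_h$ consist of the functions
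$$Q_{c,i}(s,j)=c\,\chi(s,j)\langle v_j,v_i\rangle,\qquad c\in[0,1],\ i\in[m],$$
together with all *small* functions, meaning those with values in $[0,\alpha]$.

**Completeness.** The backup at step $H$ is the element of $\mathcal F_H$, and at step $H-1$ it is $Q_{1,i^*}$. Let $h\le H-2$. The backup of a small function is small.

If $P'\ne P$, the two polynomials agree at no more than $HK$ points. So $\pi_{P'}$ plays $\bot$ at the next state except with probability $HK/(q-1)\le\alpha$, and the backup of $Q_{c,i}$ is small.

Under $\pi_P$, the triple $s'$ reached by action $j$ has $\chi(s',i^*)=\langle v_j,v_{i^*}\rangle$, because its flag is $1$ when $j=i^*$. So the backup of $Q_{c,i}$ is $Q_{c',i^*}$ with $c'=c\langle v_{i^*},v_i\rangle$. This proves part 1.

**Complexity.** We have $A=m+1$ and may take $N\le m(K+1)$. Put $\phi(s,j)=\chi(s,j)v_j$. For $h<H$, the difference of two members of $\mathcal F_h$ is uniformly within $2\alpha$ of $\langle\phi,\theta\rangle$ for some $\|\theta\|_2\le2$. At any threshold, the difference of their CDFs is zero or the negative of this difference.

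Take an eluder sequence of length $n\le K$ at a scale $\varepsilon\ge K^{-1/2}$, with features $\phi_k$. Since $2\alpha\sqrt n\le\varepsilon/4$, there are $\theta_k$ of norm at most $2$ with
$$|\langle\phi_k,\theta_k\rangle|\ge\varepsilon/2,\qquad\sum_{i<k}\langle\phi_i,\theta_k\rangle^2\le4\varepsilon^2.$$
Let $G_k=\varepsilon^2I+\sum_{i<k}\phi_i\phi_i^\top$. Then $\theta_k^\top G_k\theta_k\le8\varepsilon^2$, so $\phi_k^\top G_k^{-1}\phi_k\ge1/32$ by Cauchy–Schwarz. Hence
$$(33/32)^n\le\det G_{n+1}/\det G_1\le(1+K^2)^{4p},$$
which gives $n\lesssim H^2$. For large $H$ this bound is below $K$, so no longer sequence exists. This proves part 2.

**Hardness.** Draw $P$ uniformly from the family. Draw in advance the at most $HK$ elements $t$ used for tags. The values of $P$ at up to $HK$ distinct nonzero points are independent of $P(0)$. So the whole tag sequence is independent of $i^*$.

Consider a reference process with the same tags and the same randomness, in which every flag is $0$ and *win* is never reached. It is independent of $i^*$, so the learner plays $i^*$ in it with probability at most $HK/m=1/4$. The true process agrees with it until the first play of $i^*$ or the first win. Thus, in the true process, $i^*$ is played before the first win with probability at most $1/4$.

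An episode that wins without playing $i^*$ must survive steps $2,\dots,H-1$ with flag $0$. Each such step succeeds with probability at most $1/2$. Some episode does this with probability at most $K2^{-(H-2)}=1/4$.

With probability at least $1/2$, therefore, no episode wins. The expected regret equals $K$ minus the expected number of wins, so its average over $P$ is at least $K/2$. This proves part 3. ∎
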